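\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Otilde}{\tilde{\mathcal{O}}}
\newcommand{\Rank}{L^{\mathrm{rnk}}}
\newcommand{\BBM}{Top-$k$BBM}
\newcommand{\Ada}{Top-$k$Adaptive}
\newcommand{\WLC}{Top-$k$WLC}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Loss Bound for\\
Online Boosting with Top-$k$ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the general loss bound for
\BBM, the optimal multilabel ranking booster of \citet{raman}. The algorithm and
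the class of losses are unchanged. The proof replaces random votes by the weak
learners' votes one at a time, and it needs a single form of Jensen's
inequality, applied to the loss itself. Evaluated at a weak learner's
prediction, this inequality pays for one replacement. Evaluated at the uniform
prediction, it pays for not knowing the set of relevant labels. We also derive
the rank loss corollary, and we show by example that the other theorem of that
paper, on its adaptive booster, is false as stated.
\end{abstract}

\section{INTRODUCTION}

Boost-by-majority \citep{freund} judges a partial vote by the loss that would
result if the remaining voters were slightly biased coins. This idea grew into
the potential functions of drifting games \citep{schapire,mukherjee}, and it
underlies the optimal online boosters for binary labels \citep{beygelzimer},
multiclass labels \citep{jung17}, multilabel ranking \citep{jung18}, and bandit
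feedback \citep{zhang}.

\citet{raman} carried it to multilabel ranking with \emph{top-$k$ feedback}, in
which relevance is disclosed for just the $k$ highest ranked labels. The new
obstacle is that the law of the biased votes depends on the whole relevant set,
which the booster does not see. Their algorithm, \BBM, therefore treats each
pair of a relevant and an irrelevant label as though no other label were
relevant. Their main theorem bounds the loss of this algorithm.

The original proof is the only one we know of. It first proves a lemma comparing
two vote distributions. It then passes three properties of the loss to the
potentials, so that the lemma applies to them and gives a recursive inequality.
A separate convexity step follows, as in \citet{jung18}, and a further lemma
bounds the estimation noise by treating overestimates and underestimates in
turn. Later reductions from boosting to online convex optimization
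\citep{brukhim,ramantewari} concern different algorithms and do not give this
bound.

Our observation is that \emph{the comparison follows from the convexity step,
applied to a learner who predicts uniformly}. We also condition on the random
votes before using any assumption, so no property of the potentials has to be
established. The noise is bounded by one count, in which $k$ cancels. What
remains is a direct argument without auxiliary lemmas or cases.

The algorithm, its estimator, and the comparison inequality are due to
\citet{raman}. Our telescoping sum is the potential argument of \citet{jung18},
written in the manner of the replacement method of \citet{lindeberg}. Completing
a game with random moves is also familiar as random playout \citep{rakhlin}.

\section{PRELIMINARIES}

Labels are the elements of $[m]=\{1,\dots,m\}$. We write $e_l$ for the $l$th
basis vector of $\R^m$, $\I(\cdot)$ for an indicator, and
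$U=(\frac1m,\dots,\frac1m)$ for the uniform distribution. A \emph{random vote
with law $u$} equals $e_l$ with probability $u[l]$.

\subsection{Problem Setting}

In round $t=1,\dots,T$, an adversary fixes an example $x_t$ and a hidden set
$R_t\subseteq[m]$ of relevant labels. Having seen $x_t$, weak learner $i\in[N]$
outputs a distribution $h^i_t$ on $[m]$. Put $s^i_t=h^1_t+\dots+h^i_t$, with
$s^0_t=0$. With probability $1-\rho$ the booster plays $\tilde y_t=s^N_t$ and
ranks the labels by score. With probability $\rho\in(0,1)$ it \emph{explores} by
playing a uniformly random ranking, with the scores shuffled to match. Let $K_t$
be the set of the top $k$ labels played, where $2\le k\le m$. The booster
observes $R_t\cap K_t$ and sends a cost vector to each weak learner.

The loss has the form
\[
L(s,R)=\sum_{a\in R}\sum_{b\notin R}f^{a,b}(s),\qquad f^{a,b}(s)=f(s[a],s[b]),
\]
where $0\le f^{a,b}(s)\le z$ for every attainable score vector $s$, that is,
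every sum of $N$ distributions.

\subsection{Estimating a Sum over Pairs}

Let $\E_t$ and $\Pr_t$ refer to the draw of $K_t$ given all that precedes it,
including $R_t$ and the weak predictions. For $a\ne b$, the importance weight
\[
W^{a,b}_t=\frac{\I(a,b\in K_t)}{\Pr_t[a,b\in K_t]}
\]
satisfies $\E_tW^{a,b}_t=1$. It vanishes unless the relevance of both labels is
observed. Weighting by $W^{a,b}_t$ thus gives a computable, unbiased estimate of
a sum over the pairs $a\in R_t$, $b\notin R_t$.

\section{ALGORITHMS}

We state the condition on the weak learners, the optimal algorithm, and its
bounds, and then comment on the adaptive algorithm. All proofs are in
Appendix~\ref{app}.

\subsection{The Optimal Algorithm}

\subsubsection{Ranking Weak Learning Condition}

The baseline with edge $\gamma\in(0,1)$ is
\begin{equation}\label{eq:u}
u_R=U+\gamma\sum_{j\in R}(e_j-U).
\end{equation}
It has mass $(1-\gamma|R|)/m$ on each irrelevant label and $\gamma$ more on each
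relevant one. We abbreviate $u_{\{a\}}$ to $u_a$. A vector $c$ is
\emph{admissible} for $R$ if $c[l]\le c[l']$ whenever $l\in R$ and $l'\notin R$.

\begin{definition}[\WLC]
A learner and an adversary satisfy \WLC$(\gamma,\delta,S,B)$ if the following
holds. When the learner is shown random vectors $\hat c_t\in[0,B]^m$ whose means
$c_t=\E_t\hat c_t$ are admissible for $R_t$, then for each $T$, with probability
at least $1-\delta$,
\begin{equation}\label{eq:wlc}
\sum_{t=1}^T c_t\cdot(h_t-u_{R_t})\le S.
\end{equation}
\end{definition}

This is the condition of \citet{raman} in the form in which their proof uses it.
They allow any noise with $\|\hat c_t-c_t\|_\infty\le B$, which covers the
vectors above. Their definition normalizes the means to have minimum $0$ and
maximum at most $1$, while their algorithm and proof use unnormalized vectors.
The difference is an additive constant, which \eqref{eq:wlc} does not see, and a
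change of unit. A learner with excess loss $S_1$ at $B=1$ attains $S=BS_1$ by
dividing its inputs by $B$. This is their relation $S=\mathcal O(B)$. As they
do, we absorb the learner's constant $S_1$, with its dependence on
$\log\frac1\delta$, into the notation $\Otilde$.

\subsubsection{\BBM\ Details}

The assumptions on the loss are those of \citet{raman}.

\begin{assumption}[Properness]\label{as:1}
$f(x,y)$ is non-increasing in $x$ and non-decreasing in $y$.
\end{assumption}
\begin{assumption}[Uncrossability]
$f(x+\beta,y+\beta)\ge f(x,y)$ for all $\beta>0$.
\end{assumption}
\begin{assumption}[Convexity]\label{as:3}
$f$ is convex.
\end{assumption}

For independent random votes $X_1,\dots,X_n$ with law $u_a$, define
\[
\Lambda^{a,b,n}(s)=\E f^{a,b}(s+X_1+\dots+X_n),\qquad
\Phi^n_R(s)=\sum_{a\in R}\sum_{b\notin R}\Lambda^{a,b,n}(s).
\]
In round $t$, \BBM\ sends learner $i$ the vector
\begin{equation}\label{eq:cost}
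\hat c^i_t[l]=\sum_{a\in R_t}\sum_{b\notin R_t}
W^{a,b}_t\,\Lambda^{a,b,N-i}(s^{i-1}_t+e_l).
\end{equation}
Its mean $c^i_t=\E_t\hat c^i_t$ is the same sum without the weights.

\subsubsection{\BBM\ Loss Bound}

\begin{theorem}[\BBM, General Loss Bound; \citealp{raman}]\label{thm}
Let $f$ satisfy Assumptions~\ref{as:1}--\ref{as:3}, and let every weak learner
satisfy \WLC$(\gamma,\delta,S,B)$ with $B=\binom m2 z/\rho$. For any $T$ and
$N$, with probability at least $1-N\delta$,
\[
\sum_{t=1}^T L(s^N_t,R_t)\le\sum_{t=1}^T\Phi^N_{R_t}(0)+NS.
\]
With $S=BS_1$, the last term is at most
$\frac{m^2}{2\rho}zNS_1=\Otilde\bigl(\frac{m^2}{\rho}zN\bigr)$.
\end{theorem}

The original statement writes $\Phi^N_{R_t}(0)T$ for the first term on the
right; the sum over $t$ is what its proof yields. Appendix~\ref{app:thm} gives
the new proof. Specializing to the hinge loss bounds the rank loss
$\Rank(s,R)=\sum_{a\in R}\sum_{b\notin R}\I(s[a]\le s[b])$ of the predictions
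actually played.

\begin{corollary}[\BBM, Rank Loss Bound]\label{cor}
In Theorem~\ref{thm}, take $f(x,y)=\max\{0,1+y-x\}$, $z=N+1$, and $S=BS_1$. With
probability at least $1-(N+1)\delta$,
\[
\sum_{t=1}^T\Rank(\tilde y_t,R_t)\le
\frac{m^2}{4}\Bigl((N+1)e^{-\gamma^2N/2}\,T+2\rho T+\log\frac1\delta\Bigr)
+\frac{m^2}{2\rho}N(N+1)S_1.
\]
\end{corollary}

The leading term is that of \citet{raman}, and the excess loss is free of the
factor $\sqrt T$ in their statement. They state confidence $1-N\delta$ for the
corollary, but their proof, like ours, spends one further $\delta$ on
exploration.

\subsection{The Adaptive Algorithm}

\citet{raman} also state a bound for a second booster, \Ada. For arbitrary weak
learners with empirical edges $\gamma_i$, it asserts that with probability at
least $1-(N+4)\delta$,
\begin{equation}\label{eq:ada}
\frac1T\sum_{t=1}^T\Rank(\tilde y_t,R_t)\le
\frac{2m^2}{\sum_i|\gamma_i|}+\rho m^2
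+\Otilde\Bigl(\frac{m^2N}{\rho\sqrt T\sum_i|\gamma_i|}\Bigr).
\end{equation}
The argument, which follows one in \citet{jung18}, bounds an average of
exponentials above by the exponential of the average. Jensen's inequality runs
the other way, and the statement itself fails.

\begin{proposition}[\Ada, Counterexample]\label{prop}
Let $m=k=2$, $N=2^{17}$, and $\rho=2^{-7}$. There are weak learners and an
i.i.d.\ data stream such that, almost surely as $T\to\infty$, the right side of
\eqref{eq:ada} tends to $1/16$ and the left side has lower limit at least $1/8$.
\end{proposition}

The example is the independent-voter construction that \citet{beygelzimer} use
for their lower bound. It does not conflict with the adaptive bounds of that
paper or of \citet{zhang}, which have $\sum_i\gamma_i^2$ in the denominator.

\section{CONCLUSION}

The loss bound for \BBM\ comes from one inequality, used at two predictions and
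summed over the votes. Uncrossability enters once, to say that a uniform vote is
no better than an abstention. Properness serves only to make the costs
admissible. We have not proved a replacement for \eqref{eq:ada}; a bound in
terms of squared edges is the natural candidate.

\appendix
\section{DETAILED PROOFS}\label{app}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}
Fix a round, with its relevant set and weak predictions, and drop the index $t$.
Fix $a\in R$ and $b\notin R$, and write $g=f^{a,b}$. Draw independent random
votes $X_1,\dots,X_N$ with law $u_a$; the expectation $\E$ is over these alone.
Set
\[
V_i=h^1+\dots+h^{i-1}+X_{i+1}+\dots+X_N,\qquad D_i[l]=g(V_i+e_l).
\]
By \eqref{eq:cost}, the pair $(a,b)$ contributes $\E D_i$ to $c^i$ and
$W^{a,b}\,\E D_i$ to $\hat c^i$.

\medskip\noindent\emph{Replacing the votes.}
Since $g$ is convex, every distribution $h$ on $[m]$ satisfies
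\begin{equation}\label{eq:jensen}
g(V_i+h)\le D_i\cdot h.
\end{equation}
First take $h=U$. For $j\in R\setminus\{a\}$ the function $g$ ignores coordinate
$j$, so uncrossability gives
\[
D_i[j]=g(V_i)\le g(V_i+U)\le D_i\cdot U.
\]
Thus $D_i\cdot(e_j-U)\le0$ for each such $j$, and $D_i\cdot u_R\le D_i\cdot u_a$
by \eqref{eq:u}. Now take $h=h^i$. As $X_i$ has law $u_a$ and is independent of
$V_i$,
\[
\E g(V_i+h^i)-\E g(V_i+X_i)\le\E D_i\cdot(h^i-u_a)\le\E D_i\cdot(h^i-u_R).
\]
Because $V_i+h^i=V_{i+1}+X_{i+1}$ for $i<N$, the left sides telescope to
$g(s^N)-\Lambda^{a,b,N}(0)$. Summing over the pairs $(a,b)$, we obtain
\begin{equation}\label{eq:round}
L(s^N,R)-\Phi^N_R(0)\le\sum_{i=1}^N c^i\cdot(h^i-u_R).
\end{equation}

\noindent\emph{Applying the weak learning condition.}
Properness gives $D_i[l]\le g(V_i)\le D_i[l']$ for $l\in R$ and $l'\notin R$.
Taking expectations and summing over pairs shows that $c^i$ is admissible. Next,
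$K$ contains $\binom k2$ pairs of labels, and exploration alone puts any given
pair in $K$ with probability $\rho\binom k2/\binom m2$. The weights in
\eqref{eq:cost} therefore total at most $\binom m2/\rho$. Since
$0\le D_i[l]\le z$, it follows that $\hat c^i\in[0,B]^m$.

Hence \eqref{eq:wlc} applies to each learner, and it holds for all $N$ of them
with probability at least $1-N\delta$. On that event, the right side of
\eqref{eq:round} sums over the rounds to at most $NS$.
\end{proof}

\begin{remark}
Centering the costs makes the benefit of a larger $k$ explicit. Suppose $f$ is
$\lambda$-Lipschitz in each argument, and build $\hat c^i$ from
$D_i[l]-g(V_i)$ in place of $D_i[l]$. Entry $l$ then involves only the observed
pairs that contain $l$. There are at most $k-1$ of these, so the entry has
absolute value at most $M=\lambda m(m-1)/(\rho k)$. Add $M$ to every entry. Both
changes shift $c^i$ by a constant vector, which affects neither admissibility
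nor \eqref{eq:round}. For this variant, Theorem~\ref{thm} holds with $B=2M$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
The hinge function is a convex, non-decreasing function of $y-x$, so it
satisfies all three assumptions. It dominates $\I(x\le y)$ and lies in $[0,N+1]$
on attainable scores.

The inequality of \citet{hoeffding} states that a sum $Z$ of $N$ independent
variables in $[-1,1]$ has $\Pr[Z\ge\E Z+r]\le e^{-r^2/(2N)}$ for $r>0$. Apply it
to $Z=\sum_{i}(X_i[b]-X_i[a])$, an integer that is at most $N$ and has mean
$-\gamma N$:
\[
\Lambda^{a,b,N}(0)=\E\max\{0,1+Z\}\le(N+1)\Pr[Z\ge0]\le(N+1)e^{-\gamma^2N/2}.
\]
There are at most $m^2/4$ pairs $(a,b)$, so
$\Phi^N_R(0)\le\frac{m^2}4(N+1)e^{-\gamma^2N/2}$.

A round without exploration has rank loss at most $L(s^N_t,R_t)$, and a round
with exploration has rank loss at most $m^2/4$. The number $Q$ of exploring
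rounds satisfies $\E e^Q=(1+(e-1)\rho)^T\le e^{2\rho T}$. By Markov's
inequality, $Q\le2\rho T+\log\frac1\delta$ with probability at least $1-\delta$.
Adding $m^2Q/4$ to the bound of Theorem~\ref{thm} gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

We need only the following facts about \Ada. It forms the weighted scores
$s^i_t=\sum_{j\le i}\alpha^j_th^j_t$, where each $\alpha^j_t\in[-2,2]$ is fixed
before round $t$. When $R_t=\{a_t\}$ and the only other label is $b_t$, its
empirical edges are
\[
\gamma_i=\frac{\sum_t w^i_t\,\xi^i_t}{\sum_t w^i_t},\qquad
\xi^i_t=h^i_t[a_t]-h^i_t[b_t],\qquad
w^i_t=\frac1{1+\exp(s^{i-1}_t[a_t]-s^{i-1}_t[b_t])}.
\]
We also use the martingale strong law: averages of uniformly bounded martingale
differences tend to $0$ almost surely.

\begin{proof}
Let $\theta=2^{-9}$, so that $N\theta=256$ and $N\theta^2=\frac12$.
Independently in each round, draw $a_t$ uniformly from $\{1,2\}$. Given $a_t$,
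let $x_t\in\{1,2\}^N$ have independent coordinates, each equal to $a_t$ with
probability $(1+\theta)/2$. Learner $i$ predicts $h^i_t=e_{x_t[i]}$.

The sign $\xi^i_t$ has mean $\theta$. It is independent of the earlier rounds,
$a_t$, and $\xi^1_t,\dots,\xi^{i-1}_t$ jointly, and these determine $w^i_t$. The
strong law gives $\sum_tw^i_t(\xi^i_t-\theta)=o(T)$. Since
$w^i_t\ge1/(1+e^{2N})$, we get $\gamma_i\to\theta$. The right side of
\eqref{eq:ada} thus tends to $8/256+4/128=1/16$.

Let $P_1$ and $P_2$ be the laws of $x_t$ given $a_t=1$ and $a_t=2$. Given the
earlier rounds and the booster's coins, its top label is a function of $x_t$.
The rank loss is $1$ whenever that label differs from $a_t$. Its conditional
expectation is therefore at least
\[
\frac12\sum_x\min\{P_1(x),P_2(x)\}
\ge\frac14\Bigl(\sum_x\sqrt{P_1(x)P_2(x)}\Bigr)^2
=\frac{(1-\theta^2)^N}4\ge\frac{1-N\theta^2}4=\frac18.
\]
The first step is Le Cam's inequality, which follows from Cauchy--Schwarz and
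$\sum_x\max\{P_1(x),P_2(x)\}\le2$. By the strong law, the average rank loss has
lower limit at least $1/8$ almost surely.
\end{proof}

\end{document}
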